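# The Exact Speedup of Parallel Splitting for Separable Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel splitting of the augmented Lagrangian method (ALM) is meant to save time by solving the block subproblems simultaneously. We determine how much it can save on general $m$-block separable convex programs. The error is the objective gap plus a multiple of the constraint violation. The worst case is taken over all dimensions, given a bound on the initial distance to a solution. For every predetermined schedule of subproblems, we find the exact minimax error and a method that attains it. For $p$ processors, this gives the least number of rounds up to an additive term $\lceil m/p\rceil$. As the tolerance tends to zero, $m$ processors are faster than one by the factor $\sqrt{(m^2-1)/3}$. For two blocks, $N$ parallel rounds are worth exactly $N+1$ alternating subproblems. If $p$ divides $m$, deterministic adaptive scheduling does not improve the leading constant. Random selection of blocks with $p<m$ is not covered.

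## 1. Introduction

Video background extraction, resource allocation and many learning models lead to the separable convex program

$$
\min\Big\{\theta(x)=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b\Big\},\tag{1}
$$

where $m\ge2$, $b\in\mathbb R^\ell$, and each $\theta_i$ is closed, proper and convex. Set constraints are included in $\theta_i$. Splitting versions of the ALM reach block $i$ through subproblems of the form

$$
\arg\min_{x_i}\Big\{\theta_i(x_i)+\frac1{2\gamma}\|A_ix_i-z\|^2\Big\}.\tag{2}
$$

Gauss–Seidel methods solve these subproblems one after another, and Jacobian methods solve them in parallel.

Liu, Duan and Wang [1] show that the plain two-block Jacobian scheme can diverge for every step size and penalty, on an example from [2]. They restore convergence with proximal terms, prove an $O(1/t)$ ergodic bound, and ask for less restrictive parameters. Related repairs and larger parameter ranges appear in [2–5]. The direct Gauss–Seidel scheme can diverge when $m\ge3$ [6], and convergent sequential schemes are constructed in [7–9].

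Each of these works studies particular methods. They leave open the question that motivates parallel splitting: if the parallel and the sequential method are both designed as well as possible, how much time does the parallel one save?

We answer this question in the model of Section 2. Let $S$ bound the initial distance to a solution, and let $R$ be the weight of the constraint violation in the error. For every predetermined schedule, the minimax error is $RS$ times the value of a finite convex program (Theorem 2). With one block per round, it is $RS$ divided by the length of a shortest path in a simplex (Corollary 1).

We then optimize the schedule (Theorem 3). With $p$ processors, the least number of rounds that guarantees error $\varepsilon$ satisfies

$$
\frac{RS\sqrt{K_p}}{2\varepsilon}\le N_p(\varepsilon)\le\frac{RS\sqrt{K_p}}{2\varepsilon}+\Big\lceil\frac mp\Big\rceil\tag{3}
$$

for an explicit constant $K_p$. In particular, $K_1=m(m^2-1)/3$ and $K_m=m$. Thus a Gauss–Seidel sweep is asymptotically worth $m\sqrt{3/(m^2-1)}$ Jacobian rounds. This number is $2$ for two blocks and decreases to $\sqrt3$. When $p$ divides $m$, Theorem 4 gives the same leading constant for deterministic adaptive schedules.

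The closest earlier work is that of Woodworth and Srebro [10], on averages of $m$ Lipschitz convex functions with proximal oracles. Up to constants and logarithms, they show that deterministic methods need $m/\varepsilon$ calls and randomized methods need $m+\sqrt m/\varepsilon$. Order bounds for distributed and parallel models are given in [11, 12]. Such bounds cannot distinguish a speedup of $1$ from a speedup of $2$. Exact complexities are known for smooth minimization [13] and fixed-point iterations [14]. For two projection or proximal oracles under other assumptions and criteria, see [15] and its references. To our knowledge, no exact bound was known for general $m$-block schedules.

Our proofs use several established ideas: chains of hidden random directions [10–12], estimate sequences [16], and semidefinite certificates [17]. For the fully parallel schedule, our method is the Peaceman–Rachford iteration, whose ergodic rate is known [18]. In that case the new statement is its exact optimality.

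Section 2 gives the model, the algorithm and its error bound. Section 3 proves the matching lower bound, Section 4 computes the speedup, and Section 5 concludes.

## 2. Algorithm and Convergence Results

We first observe that the divergence found in [1] cannot be cured by any rule for the parameters.

**Example 1.** Take $\theta_1=\theta_2=0$ and the constraint $x_1+x_2=0$ in $\mathbb R^2$. With $r=x_1+x_2$, penalty $\beta_k$ and step size $\alpha_k$, the plain Jacobian ALM reads

$$
r^{k+1}=2\lambda^k/\beta_k-r^k,\qquad \lambda^{k+1}=\lambda^k-\alpha_k\beta_kr^{k+1}.
$$

Hence $\det(r^{k+1},\lambda^{k+1})=-\det(r^k,\lambda^k)$. If $r^0$ and $\lambda^0$ are linearly independent, no choice of $\alpha_k,\beta_k$, adaptive or not, makes $(r^k,\lambda^k)$ tend to zero.

We therefore optimize over all methods that use the subproblems (2). For an $m$-tuple $v$ of scalars or vectors, write

$$
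\|v\|^2=\sum_i\|v_i\|^2,\qquad (Pv)_i=v_i-\frac1m\sum_jv_j.
$$

The all-ones vector is $\mathbf 1$.

**Problems.** Fix $R,S>0$. A splitting $b=b_1+\dots+b_m$ is given and serves as the starting point. We consider all problems (1), in all dimensions, that have solvable subproblems, a Lagrange multiplier of norm at most $R$, and a solution $x^*$ with

$$
\sum_i\|A_ix_i^*-b_i\|^2\le S^2.
$$

The error of a point is

$$
\operatorname{err}(x)=\theta(x)-\theta(x^*)+R\Big\|\sum_iA_ix_i-b\Big\|\ge0.\tag{4}
$$

For $R=1$, this is the quantity bounded in [1, (55)]. If some multiplier has norm at most $R/2$, then (4) also controls the absolute objective error and the violation separately.

**Methods.** A method knows $A_i,b_i,R,S$. It learns about $\theta_i$ only by calling (2) with $z$ and $\gamma>0$ of its choice. A call returns a minimizer and its $\theta_i$-value.

The method runs for $N$ rounds. In round $t$, it calls only blocks in a set $I_t$, each possibly several times. A call may depend on all earlier rounds and on the same block's answers in the current round. It may not depend on other blocks' answers in the current round. The total number of calls is bounded independently of the dimension. The rules are Borel measurable and may be randomized, and the output is arbitrary.

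For a predetermined *schedule* $\mathcal I=(I_1,\dots,I_N)$ in which every block occurs, let $\mathcal E(\mathcal I)$ be the infimum, over methods, of the worst-case expected error.

**Definition 1.** A *weight plan* consists of vectors $h^1,\dots,h^N\in\mathbb R^m_+$, with $h^t$ supported in $I_t$ and $\sum_th^t=\mathbf 1$. Put $c^t=\sum_{s>t}h^s$, so that $c^0=\mathbf 1$ and $c^N=0$. Define

$$
\rho(c,h)=\max\big\{\|P(c_ie+h_if_i)_{i=1}^m\|\ :\ \|e\|=1,\ \langle f_i,e-f_i\rangle=0\big\},\tag{5}
$$

where $e,f_i\in\mathbb R^{m+1}$, and

$$
d(\mathcal I)=\min_{\text{weight plans}}\ \max_t\ \rho(c^t,h^t).\tag{6}
$$

Since $\rho$ is a maximum of seminorms, (6) is a convex program. Its value is positive, because $\rho(c,h)>0$ whenever $h\neq0$.

The constraint in (5) says that $f_i=(e+\omega_i)/2$ for a unit vector $\omega_i$. Thus $v_i=c_ie+h_if_i$ ranges over the sphere with diameter $[c_ie,(c_i+h_i)e]$. By convexity, the maximum over the corresponding balls is the same. With $\bar c=c+h/2$, expansion gives

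$$
\|Pv\|^2=\|P\bar c\|^2+\frac{\|h\|^2}4+\sum_i(P\bar c)_ih_i\langle e,\omega_i\rangle-\frac1{4m}\Big\|\sum_ih_i\omega_i\Big\|^2.\tag{7}
$$

**Lemma 1.** *If $d\ge\rho(c,h)$, there are numbers $\mu_i>0$, for the indices with $h_i>0$, such that all vectors $\zeta,\xi_i$ satisfy*

$$
\|P(c_i\zeta+h_i\xi_i)_i\|^2\le d^2\|\zeta\|^2+\sum_{h_i>0}\mu_i\langle\xi_i,\xi_i-\zeta\rangle.\tag{8}
$$

*Proof.* The square of (5) is a bounded semidefinite program in the Gram matrix of $e$ and the $f_i$ with $h_i>0$. Taking $e$ and the $\omega_i$ orthonormal gives a positive definite feasible matrix. Hence the dual optimum is attained and equals $\rho(c,h)^2$.

Dual feasibility is (8) for scalars, with $\rho(c,h)$ in place of $d$. Summing over coordinates gives the vector form. Taking $\zeta=0$ and a single nonzero $\xi_i$ shows that $\mu_i\ge h_i^2(1-1/m)>0$. ∎

**Algorithm 1.**

*Step 1.* Choose a weight plan, a number $d\ge\max_t\rho(c^t,h^t)$, and numbers $\mu_i^t$ satisfying (8) for $(c^t,h^t)$. Set $\eta=dR/S$ and $\gamma_i^t=\mu_i^t/(2\eta h_i^t)$. Start from $y_i^0=\lambda^0=u_i=r=0$.

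*Step 2.* In round $t$, for all $i$ with $h_i^t>0$ in parallel, compute

$$
x_i^t\in\arg\min_{x_i}\Big\{\theta_i(x_i)-\langle\lambda^{t-1},A_ix_i\rangle+\frac1{2\gamma_i^t}\|A_ix_i-b_i-y_i^{t-1}\|^2\Big\}.\tag{9}
$$

Put $s_i^t=A_ix_i^t-b_i$ and $g_i^t=\lambda^{t-1}-(s_i^t-y_i^{t-1})/\gamma_i^t$. Add $h_i^tg_i^t$ to $u_i$, and add $\sum_ih_i^ts_i^t$ to $r$.

*Step 3.* Take any solution $(y^t,\lambda^t)$ of

$$
\big(d^2-\|Pc^t\|^2\big)\lambda^t=\sum_i(Pc^t)_iu_i-\eta r,\qquad y^t=-\frac1\eta P(u_i+c_i^t\lambda^t)_i.\tag{10}
$$

If $t<N$, return to Step 2. Otherwise output $\bar x_i=\sum_th_i^tx_i^t$.

Each active block is called once per round, and (10) costs $O(m)$ vector operations. The numbers in Step 1 do not depend on the functions $\theta_i$.

**Theorem 1** (ergodic error bound). *Algorithm 1 is well defined, and $\operatorname{err}(\bar x)\le dRS$.*

*Proof.* For $\lambda\in\mathbb R^\ell$ and tuples $y$ with $\sum_iy_i=0$, define

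$$
\Psi_t(y,\lambda)=\frac\eta2\|y\|^2+\frac{d^2}{2\eta}\|\lambda\|^2-\sum_{k\le t}\sum_ih_i^k\langle g_i^k-\lambda,\,s_i^k-y_i\rangle.
$$

Because $\sum_iy_i=0$, the quadratic part of $\Psi_t$ is

$$
\frac\eta2\|y\|^2+\frac{d^2}{2\eta}\|\lambda\|^2+\sum_ic_i^t\langle\lambda,y_i\rangle.
$$

The equations (10) are the stationarity conditions of $\Psi_t$.

We show by induction that $\Psi_t\ge0$ and that $(y^t,\lambda^t)$ minimizes it. This is clear for $t=0$. For the induction step, write

$$
y=y^{t-1}+\delta,\qquad\lambda=\lambda^{t-1}+\zeta,\qquad\xi_i=g_i^t-\lambda^{t-1}.
$$

Then $s_i^t-y_i^{t-1}=-\gamma_i^t\xi_i$. Expanding $\Psi_{t-1}$ at its minimizer and using $c^{t-1}=c^t+h^t$, we get

$$
\begin{aligned}
\Psi_t(y,\lambda)-\min\Psi_{t-1}
&=\frac\eta2\|\delta\|^2+\sum_i\langle c_i^t\zeta+h_i^t\xi_i,\delta_i\rangle+\frac{d^2}{2\eta}\|\zeta\|^2+\sum_ih_i^t\gamma_i^t\langle\xi_i,\xi_i-\zeta\rangle\\
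&\ge\frac1{2\eta}\Big(d^2\|\zeta\|^2+\sum_i\mu_i^t\langle\xi_i,\xi_i-\zeta\rangle-\|P(c_i^t\zeta+h_i^t\xi_i)_i\|^2\Big).
\end{aligned}
$$

The last line is nonnegative by (8). A quadratic function that is bounded below is convex and has a minimizer. So (10) is solvable, and each of its solutions is a minimizer.

The optimality condition of (9) is $A_i^\top g_i^t\in\partial\theta_i(x_i^t)$. Put $y_i^*=A_ix_i^*-b_i$. For $\|\lambda\|\le R$, convexity and $\Psi_N(y^*,\lambda)\ge0$ give

$$
\theta(\bar x)-\theta(x^*)-\Big\langle\lambda,\sum_iA_i\bar x_i-b\Big\rangle\le\sum_{t,i}h_i^t\langle g_i^t-\lambda,s_i^t-y_i^*\rangle\le\frac{\eta S^2}2+\frac{d^2R^2}{2\eta}=dRS.
$$

Maximizing over $\lambda$ completes the proof. ∎

**Remark 1.** If all blocks are active in every round, we may take $h_i^t=1/N$, $\mu_i^t=1/N^2$ and $d=\sqrt m/(2N)$. Then $\gamma=S/(R\sqrt m)$. The vectors $w_i=y_i+\gamma\lambda$ undergo the two reflections

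$$
w_i\leftarrow2s_i-w_i,\qquad\text{then}\qquad w_i\leftarrow w_i-\frac2m\sum_jw_j.
$$

This is the Peaceman–Rachford iteration in the product space.

## 3. Optimality Results

We now show that no method improves on Theorem 1. The following construction also serves for adaptive schedules in Section 4.

**Lemma 2.** *Consider either a possibly randomized method with a predetermined schedule, or a deterministic method that chooses each $I_t$ from earlier answers. Fix $\varphi\in\mathbb R^m$ and a length $\|e_0\|$. Assign to each possible history $I_1,\dots,I_t$ a set $J_t\supseteq I_t$ and the Gram matrix of vectors $e_t$ and $f_{t,i}$ $(i\in J_t)$, with $\langle f_{t,i},e_t-f_{t,i}\rangle=0$.*

*Suppose that, for every complete history, $\sum_{t=0}^N\|e_t\|^2\le1$ and*

$$
\langle\varphi,c^0\rangle\le\Big(\sum_{t=0}^N\|P(c_i^te_t+h_i^tf_{t,i})_i\|^2\Big)^{1/2}\tag{11}
$$

*for all $h^t\ge0$ supported in $J_t$, where $h^0=0$ and $c^t=\sum_{s>t}h^s$. Then the worst-case expected error is at least $RS\sum_i\varphi_i$.*

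*Proof.* We use $A_i=I$, $b_i=0$ and indicator functions $\theta_i$, so calls are projections. By scaling, assume $S=1$.

*(i) Hidden directions.* Draw $e_0\in\mathbb R^\ell$ with a uniformly random direction. Once $I_t$ is known, realize the assigned Gram matrix by a uniformly random isometric copy, orthogonal to all vectors drawn before. Call these vectors *level $t$*. At the end, draw a uniform unit vector $\omega$ orthogonal to all levels. Put

$$
a=e_0+\dots+e_N,\qquad a_{t,i}=e_0+\dots+e_{t-1}+f_{t,i}\quad(i\in J_t).
$$

*(ii) A solution.* For every complete history, there is a tuple $y^*$ in the span of the levels such that

$$
\sum_iy_i^*=0,\qquad\|y^*\|\le1,\qquad\langle a_{t,i},y_i^*\rangle\ge\varphi_i\quad(i\in J_t).
$$

Otherwise, strict separation would give $h\ge0$ with $\langle\varphi,c^0\rangle>\|Pv\|$, where $v_i=\sum_th_i^ta_{t,i}$. The component of $v_i$ in level $t$ is $c_i^te_t+h_i^tf_{t,i}$, so this would contradict (11).

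*(iii) The sets.* Fix $\varepsilon\in(0,1)$ and a unit vector $\sigma\in\mathbb R^m$ with nonzero entries and zero sum. Choose $M$ with $M\varepsilon|\sigma_i|\ge1+|\varphi_i|$ for all $i$. Let $J_{N+1}=\{1,\dots,m\}$ and $a_{N+1,i}=a+M\operatorname{sign}(\sigma_i)\omega$. Define

$$
C_i^t=\big\{y:\ \|y\|\le1,\ \ \langle a_{s,i},y\rangle\ge(1-\varepsilon)\varphi_i-s\varepsilon\ \text{ for all }1\le s\le t\text{ with }i\in J_s\big\}.
$$

Let $\theta_i$ be the indicator of $C_i^{N+1}$. The points $(1-\varepsilon)y_i^*+\varepsilon\sigma_i\omega$ lie in these sets, sum to zero, and form a tuple of norm at most $1$. The problem therefore belongs to our class, with optimal value $0$ and multiplier $0$. Completing a partial history arbitrarily shows that each $C_i^t$ is nonempty.

*(iv) The answers.* Simulate the method by answering calls to block $i$ in round $t$ with projections onto $C_i^t$. Such an answer $y$ has norm at most $1$. It depends only on the method's random choices, the levels below $t$, and $f_{t,i}$.

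Conditionally on these data, $e_t-f_{t,i}$ is uniform on a sphere of radius at most $1$, in a subspace of codimension at most $(m+1)(N+1)$. The same holds for each vector of a later level and for $\omega$, conditionally on everything drawn before that level or before $\omega$. The inner products of $y$ with all these vectors therefore tend to zero in probability as $\ell\to\infty$.

The number of calls is bounded. So, with probability tending to one, every answer satisfies

$$
|\langle a_{s,i}-a_{t,i},y\rangle|\le\varepsilon\qquad\text{for all }s>t\text{ with }i\in J_s.
$$

On this event $y\in C_i^{N+1}\subseteq C_i^t$, so $y$ is also the projection onto $C_i^{N+1}$. The simulated run is then the true run.

*(v) The output.* The simulated output $\hat x$ is determined before $\omega$ is drawn. With probability tending to one, each $i$ satisfies either $\|\hat x_i\|>1$ or $M|\langle\omega,\hat x_i\rangle|\le\varepsilon$. If the error is finite, the last constraint of $C_i^{N+1}$ then gives

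$$
\langle a,\hat x_i\rangle\ge(1-\varepsilon)\varphi_i-(N+2)\varepsilon.
$$

Since $\|a\|\le1$, with probability tending to one we have

$$
\operatorname{err}(\hat x)\ge R\Big((1-\varepsilon)\sum_i\varphi_i-m(N+2)\varepsilon\Big).
$$

For a deterministic method, any outcome in this event gives a hard problem. For a predetermined schedule, the random problem is independent of the method's random choices, so averaging gives a fixed hard problem. Let $\ell\to\infty$ and then $\varepsilon\to0$. ∎

**Theorem 2** (exact minimax error). *For every predetermined schedule in which all blocks occur,*

$$
\mathcal E(\mathcal I)=RS\,d(\mathcal I).
$$

*Algorithm 1 with an optimal weight plan attains this value.*

*Proof.* The upper bound is Theorem 1. For the lower bound, take $J_t=I_t$ and $e_0=0$. Let $\mathcal G$ be the set of sequences of Gram matrices with $\langle f_{t,i},e_t-f_{t,i}\rangle=0$ and $\sum_t\|e_t\|^2=1$. It is compact and convex.

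Write $Q(h,G)$ for the sum of squares in (11). This function is convex in $h$ and linear in $G$, and

$$
\max_{G\in\mathcal G}Q(h,G)=\max_t\rho(c^t,h^t)^2.
$$

By the minimax theorem, some $G\in\mathcal G$ satisfies $Q(h,G)\ge d(\mathcal I)^2$ for every weight plan.

For $H\in\mathbb R^m_+$, let $F(H)$ be the minimum of $Q(h,G)^{1/2}$ over all $h^t\ge0$ supported in $I_t$ with $\sum_th^t=H$. The function $F$ is finite, convex and positively homogeneous. A subgradient $\varphi$ at the interior point $\mathbf 1$ satisfies

$$
\langle\varphi,H\rangle\le F(H),\qquad\sum_i\varphi_i=F(\mathbf 1)\ge d(\mathcal I).
$$

The first inequality is (11), so Lemma 2 applies. ∎

For sequential methods, the answer has a geometric form.

**Corollary 1.** *Let $I_t=\{i_t\}$, with all blocks occurring. Let $\Lambda$ be the least length of a polygonal line $\phi^1,\dots,\phi^N$ in the simplex $\{\phi\ge0:\sum_i\phi_i=1\}$ with $\phi^t_{i_t}=0$ for every $t$. Then $\mathcal E(\mathcal I)=RS/\Lambda$.*

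*Proof.* If only $h_i$ is nonzero, the square of the objective in (5) is affine in $\langle e,f_i\rangle=\|f_i\|^2\in[0,1]$. Hence $\rho(c,h)=\max\{\|Pc\|,\|P(c+h)\|\}$. By homogeneity,

$$
\frac1{d(\mathcal I)}=\max\big\{\tau:\ h^t\ge0\text{ supported in }I_t,\ \ c^0=\tau\mathbf 1,\ \ \|Pc^t\|\le1\ (1\le t<N)\big\}.
$$

The norm constraints are strictly satisfied at $h=0$, and the others are affine, so strong duality holds. With $\nu^t\perp\mathbf 1$, the Lagrangian is

$$
\tau+\langle\phi^1,c^0-\tau\mathbf 1\rangle+\sum_{t=1}^{N-1}\big(\langle\nu^t,c^t\rangle+\|\nu^t\|\big).
$$

Put $\phi^{t+1}=\phi^t+\nu^t$. The dual minimizes $\sum_t\|\phi^{t+1}-\phi^t\|$ subject to $\sum_i\phi_i^t=1$ and $\phi^t_{i_t}\le0$. On the hyperplane $\sum_i\phi_i=1$, projection onto the simplex is nonexpansive and sends nonpositive entries to zero. So the dual value is $\Lambda$. ∎

## 4. Speedup Results

Fix $1\le p\le m$ and put $q=\lceil m/p\rceil$. Write $m=q_1+\dots+q_p$, where each $q_a$ equals $\lfloor m/p\rfloor$ or $q$. Define

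$$
\kappa=(2q-m)_+,\qquad K_p=\frac13\sum_{a=1}^pq_a(q_a^2+2)-\frac{\kappa^2}m.\tag{12}
$$

We have $\kappa=0$ unless $p=1$, or $p=2$ and $m$ is odd. In particular,

$$
K_1=\frac{m(m^2-1)}3,\qquad K_p=\frac{m(m^2+2p^2)}{3p^2}\quad\text{if }p\ge2\text{ divides }m.
$$

### 4.1. Predetermined Schedules

The next lemma limits the progress that one round can make. We write $c_{(1)}\le\dots\le c_{(m)}$ for the sorted entries of $c$.

**Lemma 3.** *There are weights $w_1,\dots,w_m$ with sum $K_p/2$ such that $\Phi(c)=\sum_jw_jc_{(j)}$ has the following property. For every $c$, and every $h\ge0$ supported in a set $J$ of $p$ blocks, there are vectors $e,f_i$ admissible in (5) with*

$$
\Phi(c+h)-\Phi(c)\le\sqrt{K_p}\,\|P(c_ie+h_if_i)_i\|.\tag{13}
$$

*If $p$ divides $m$, these vectors can be chosen to depend only on $J$, and $0\le w_j\le3K_p/(4m)$.*

*Proof.* Put $c'=c+h$ and $v_i=c_ie+h_if_i$. Subtract the mean of $c+h/2$ from the sorted entries of $c$ and of $c'$. Call the results $z_j$ and $z'_j$, and put $\mathbf z=(z,z')\in\mathbb R^{2m}$. At most $p$ entries change, so

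$$
z'_j\le z_{j+p}\qquad(j\le m-p).\tag{14}
$$

*(i) A lower bound on $\|Pv\|$.* By the polygon inequality, we can choose unit vectors $\omega_i\perp e$ with

$$
\Big\|\sum_ih_i\omega_i\Big\|=\Big(2\max_ih_i-\sum_ih_i\Big)_+.
$$

Define $\mathbf n\in\{\pm1\}^{2m}$ by

$$
\langle\mathbf n,\mathbf z\rangle=2(z'_m-z_1)-\sum_j(z'_j-z_j).
$$

Since $\max_ih_i\le z'_m-z_1$, formula (7) gives

$$
2\|Pv\|^2\ge\|\mathbf z\|^2-\frac{\langle\mathbf n,\mathbf z\rangle_+^2}{2m}=\operatorname{dist}(\mathbf z,\mathbb R_+\mathbf n)^2.\tag{15}
$$

*(ii) A test vector.* Let $k_j=\lfloor(j-1)/p\rfloor$ and $l_j=\lfloor(m-j)/p\rfloor$. These count the indices before and after $j$ in its residue class modulo $p$. The classes have sizes $q_1,\dots,q_p$, and those of $1$ and $m$ have size $q$. Define $\mathbf z^\circ$ by

$$
z_j^\circ=\frac{k_j-l_j-1}2,\qquad z_j'^\circ=z_j^\circ+1.
$$

Then $\|\mathbf z^\circ\|^2=\frac16\sum_aq_a(q_a^2+2)$ and $\langle\mathbf n,\mathbf z^\circ\rangle=2q-m$. Hence the vector

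$$
\boldsymbol\tau=\mathbf z^\circ-\frac\kappa{2m}\mathbf n
$$

satisfies $\langle\boldsymbol\tau,\mathbf n\rangle\le0$ and $\|\boldsymbol\tau\|^2=\langle\boldsymbol\tau,\mathbf z^\circ\rangle=K_p/2$. By (15),

$$
\langle\boldsymbol\tau,\mathbf z\rangle\le\sqrt{K_p}\,\|Pv\|.\tag{16}
$$

*(iii) The weights.* Let $\chi_j=1$ if $j\equiv1\pmod p$, and $\chi_j=0$ otherwise. If $\kappa>0$, then $m\equiv1\pmod p$. Comparing coefficients gives, for every $\mathbf z$,

$$
\langle\boldsymbol\tau,\mathbf z\rangle=\sum_jw_j(z'_j-z_j)+\sum_{j\le m-p}\Big((k_j+1)l_j-\frac\kappa m\chi_j\Big)(z_{j+p}-z'_j),\tag{17}
$$

where

$$
w_j=k_jl_j+\frac{k_j+l_j+1}2-\frac\kappa{2m}(2\chi_j-1).
$$

For $j\le m-p$ we have $l_j\ge1\ge\kappa/m$. So the last sum in (17) is nonnegative by (14), and (16) yields (13). At $\mathbf z=\mathbf z^\circ$ that sum vanishes, which gives $\sum_jw_j=K_p/2$.

*(iv) The case $p\mid m$.* If $p=1$, any unit vector $\omega_i\perp e$ works in (i), and $0\le w_j\le(m^2-1)/4=3K_1/(4m)$.

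If $p\ge2$, then $w_j=k_jl_j+q/2$ lies between $0$ and $(q^2+1)/4\le3K_p/(4m)$. Choose unit vectors $\omega_i\perp e$ with $\sum_{i\in J}\omega_i=0$. Let $o_1\le\dots\le o_{m-p}$ be the entries of $c$ outside $J$. Whenever $k_jl_j\ne0$, we have $c'_{(j)}\le o_j$ and $c_{(j)}\ge o_{j-p}$. Therefore

$$
\Phi(c')-\Phi(c)\le\frac q2\sum_ih_i+\sum_{j\le m-p}(k_j-l_j+1)o_j.
$$

The right side is the inner product of $v$ with the tuple that equals $q\omega_i$ for $i\in J$ and $(k_j-l_j+1)e$ at the block holding $o_j$. This tuple sums to zero, and its squared norm is

$$
pq^2+p\sum_{k=1}^{q-1}(2k-q)^2=K_p.
$$

The Cauchy–Schwarz inequality gives (13). ∎

Let $\mathcal E_p(N)$ be the least value of $\mathcal E(\mathcal I)$ over schedules of $N$ rounds with $|I_t|\le p$.

**Theorem 3** (speedup of $p$ processors). *For $N\ge q$,*

$$
\frac{RS\sqrt{K_p}}{2N}\le\mathcal E_p(N)\le\frac{RS\sqrt{K_p}}{2(N+1-q)}.\tag{18}
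$$

*The upper bound is achieved when processor $a$ cycles through its own group of $q_a$ blocks. In particular, $\mathcal E_m(N)=RS\sqrt m/(2N)$ for every $N\ge1$.*

*Proof.* For any weight plan, Lemma 3 gives

$$
\frac{K_p}2=\Phi(c^0)-\Phi(c^N)\le\sqrt{K_p}\sum_{t=1}^N\rho(c^t,h^t).
$$

The lower bound follows from Theorem 2.

For the upper bound, extend the cyclic schedule to all integers $t$. Put $L=N+1-q$ and $\sigma_t=N+1-t-q/2$. If block $i$ belongs to group $a$ and was last active in round $t-j$, where $0\le j<q_a$, set

$$
\hat c_i^t=\sigma_t+j-q_a/2.
$$

In round $t$, the active block of group $a$ moves from $\sigma_t+q_a/2$ to $\sigma_t-q_a/2$. The other blocks stay fixed. Moreover, $\hat c_i^0\ge L$ and $\hat c_i^N\le0$ for all $i$.

Write $\hat h^t=\hat c^{t-1}-\hat c^t$. The midpoint $\hat c^t+\hat h^t/2$ has mean $\sigma_t$ and equals $\sigma_t$ on the active blocks. So the cross term in (7) vanishes. The triangle inequality gives $\|\sum_i\hat h_i^t\omega_i\|\ge\kappa$. Thus

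$$
\rho(\hat c^t,\hat h^t)^2\le\sum_a\Big(\frac{q_a^2}4+\sum_{j=1}^{q_a-1}\big(j-\tfrac{q_a}2\big)^2\Big)-\frac{\kappa^2}{4m}=\frac{K_p}4.
$$

Now clip every $\hat c_i^t$ to $[0,L]$. This does not increase $\rho$. Indeed, each admissible point for a clipped interval is the projection, onto the slab $0\le\langle\cdot,e\rangle\le L$, of a point in the ball of the original interval. This projection is nonexpansive, and $\|Pv\|^2=\frac1m\sum_{i<j}\|v_i-v_j\|^2$.

Dividing the clipped path by $L$ gives a weight plan with $\max_t\rho(c^t,h^t)\le\sqrt{K_p}/(2L)$. Theorem 1 completes the proof. ∎

The bounds (18) imply (3). Consequently,

$$
\lim_{\varepsilon\to0}\frac{N_1(\varepsilon)}{N_p(\varepsilon)}=\sqrt{\frac{K_1}{K_p}},\qquad\lim_{\varepsilon\to0}\frac{N_1(\varepsilon)}{N_m(\varepsilon)}=\sqrt{\frac{m^2-1}3}.\tag{19}
$$

Table 1: Limiting speedup over one processor, evaluated from (19).

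| Blocks $m$ | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| 2 processors | 1 | 1.309 | 1.581 | 1.915 | 1.999 |
| $m$ processors | 1 | 1.633 | 2.236 | 5.745 | 57.73 |

**Remark 2.** For $p=1$, the weights $w_j$ are parabolic in $j$. Parabolic barycentric coordinates also describe the periodic billiard orbit in a regular simplex found in [19], in agreement with Corollary 1. For $m=3$, that orbit is Fagnano's triangle. Its side length $1/\sqrt2$ equals $2/\sqrt{K_1}$.

### 4.2. Adaptive Schedules

A method might try to do better by choosing the next blocks from the answers it has received, as greedy rules do.

**Theorem 4** (adaptive schedules). *Let $p$ divide $m$. Every deterministic method that runs $N$ rounds, with at most $p$ adaptively chosen blocks per round, has worst-case error at least*

$$
\frac{RS\sqrt{K_p}}{2N+m/p}.
$$

*Proof.* Put $\hat w=2w/K_p$ and $\beta_0=\|\hat w-\mathbf 1/m\|$. The entries of $\hat w$ sum to $1$ and lie in $[0,3/(2m)]$, so $\beta_0^2\le1/(2m)$. Since $K_p\le mq^2$, we have $\beta_0\sqrt{K_p}\le q=m/p$.

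Let $B=\beta_0+2N/\sqrt{K_p}$. In Lemma 2, enlarge $I_t$ to a set $J_t$ of exactly $p$ blocks. Use the vectors that Lemma 3 assigns to $J_t$, scaled so that $\|e_t\|^2=2/(B\sqrt{K_p})$. Take $\|e_0\|^2=\beta_0/B$ and $\varphi=\mathbf 1/(mB)$. Then $\sum_{t=0}^N\|e_t\|^2=1$.

Given $h\ge0$, write $v^t=(c_i^te_t+h_i^tf_{t,i})_i$. Summing (13) over the rounds, we obtain

$$
\frac1m\sum_ic_i^0\le\beta_0\|Pc^0\|+\frac2{K_p}\Phi(c^0)\le B\sum_{t=0}^N\|e_t\|\,\|Pv^t\|\le B\Big(\sum_{t=0}^N\|Pv^t\|^2\Big)^{1/2}.
$$

This is (11). The error is therefore at least $RS/B$, which is at least the stated bound. ∎

### 4.3. An Application to Two-Block Programs

We return to the problem class of [1].

**Corollary 2.** *For $m=2$ and every $N\ge1$,*

$$
\mathcal E_2(N)=\mathcal E_1(N+1)=\frac{RS}{\sqrt2\,N}.
$$

*Proof.* Theorem 3 gives the value of $\mathcal E_2(N)$. The simplex in Corollary 1 is a segment of length $\sqrt2$, and its facets are its endpoints. With $N+1$ rounds, the length $\Lambda$ is largest for the alternating order, where it equals $\sqrt2N$. ∎

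Thus $N+1$ alternating subproblems guarantee the same error as the best method with $N$ parallel rounds. This remains true if the parallel method varies its penalties, randomizes, or solves many subproblems for each block in every round. In the worst case over two-block programs, a second processor saves exactly one round.

## 5. Conclusion

We have found the exact minimax error of every predetermined splitting schedule for problem (1), together with a method that attains it. The best limiting speedup from $p$ processors is $\sqrt{K_1/K_p}$. With one processor per block it is $\sqrt{(m^2-1)/3}$, and for two blocks it is $1$.

These results count rounds of subproblems and concern the dimension-independent worst case of the error (4). A structured model, such as video background extraction, may be easier than this worst case. Three questions remain open here: adaptive schedules when $p$ does not divide $m$, exact constants for the nonergodic KKT residual, and random block selection when $p<m$. For the last, the results of [10] suggest a different dependence on $m$.
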